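\documentclass[a4paper,12pt]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[small,bf]{caption}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\title{A Short Proof of the Tight Ratio for 8-Neighbor Center Paths in Weighted Square Tessellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a rectangle tessellated by equal squares with non-negative weights.
A weighted shortest path between the centers of two squares can be approximated by a shortest path in the graph that joins each center to its eight neighbors.
Kakimura and Katsu proved that this loses a factor of at most $\sqrt{2}+1$.
We give a short proof of their theorem by interpolating the graph distance linearly on triangles.
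The proof needs no case analysis, and it yields the smaller factor $\sqrt{2}$, which is best possible.
\end{abstract}

\section{Introduction}

The \textit{weighted region problem} asks for a cheapest path between two points of a polygonal subdivision, where each polygon charges its own price per unit length.
It goes back to Mitchell and Papadimitriou~\cite{MP91}, who gave a $(1+\varepsilon)$-approximation algorithm; a faster one is due to Aleksandrov et al.~\cite{AMS05}.
In general, an exact solution cannot be computed in the algebraic computation model over the rationals~\cite{DGMOS14}.

When the regions are the squares of a grid, a simple alternative is to move only between the centers of squares that share a side or a corner.
Jaklin et al.~\cite{JTG14} proved that, between two centers, this restriction increases the optimal length by a factor of at most $4+\sqrt{4-2\sqrt{2}}\approx 5.08$.
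Jaklin~\cite{Jaklin16} reduced the factor to $2\sqrt{2}\approx 2.83$, and Kakimura and Katsu~\cite{KK24} reduced it to $\sqrt{2}+1\approx 2.41$, the best earlier bound that we know of.
Kakimura and Katsu also remarked that no factor below $\sqrt{2}$ is possible.

This note gives a simpler proof of the theorem of Kakimura and Katsu.
Under the same assumptions, the proof gives the factor $\sqrt{2}\approx 1.41$, and so it closes the gap between the two bounds.
The arguments of~\cite{Jaklin16,KK24} build a grid path that follows an optimal path.
We instead extend the distance function of the graph to the whole region, with slope at most $\sqrt{2}$ times the local weight.
This bounds the lengths of all paths from below at once.
The underlying ideas are classical: distance labels are the usual dual certificates, or \textit{potentials}, for shortest paths (see, e.g.,~\cite{Schrijver03}), and our formula~\eqref{eq:corner} is modeled on McShane's extension of Lipschitz functions~\cite{McShane34}.
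No result from the cited works is used in the proof.

A related line of work places the vertices, including the two ends of the path, at the corners of the squares.
For that model, Bose et al.~\cite{BEOS24} obtained the tight factors $\sqrt{4-2\sqrt{2}}$ with eight neighbors and $\sqrt{2}$ with four, also by building a grid path along an optimal path.
Triangular tessellations are treated in~\cite{BEOS23}, and grids with only free and blocked cells in~\cite{BNTK21}.

\section{Problem Setting}

We use the model of~\cite{JTG14,KK24}, but index the squares by their centers.
A rectangle $\mathcal{S}$ is divided into $m\times n$ closed unit squares.
Let $V$ be the set of their centers.
The square with center $v\in V$ is denoted by $S_v$, and its weight is a real number $\alpha_v\geq 0$.
The start point $s$ and the goal point $g$ are distinct points of $V$.

The length of a path $\pi$ in $\mathcal{S}$ is
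\[
C(\pi)=\sum_{v\in V}\alpha_v\|\pi_v\|,
\]
where $\pi_v$ is the part of $\pi$ in $S_v$ and $\|\cdot\|$ is the Euclidean length.
As is customary, a part lying in more than one square is charged only to a cheapest of them.
Charging it to another of these squares, or to several, can only increase $C(\pi)$, so our upper bound holds under those conventions too.
We take paths to be polygonal, and cover arbitrary rectifiable curves in Remark~\ref{rem:curves}.

The \textit{grid graph} $G=(V,E)$ joins two distinct centers $u$ and $v$ whenever $S_u$ and $S_v$ have a common corner.
The edge $(u,v)$ has weight
\[
w(u,v)=
\begin{cases}
(\alpha_u+\alpha_v)/2 & \text{if $S_u$ and $S_v$ have a common side,}\\
(\alpha_u+\alpha_v)/\sqrt{2} & \text{otherwise.}
\end{cases}
\]
The length $C(P)$ of a path $P$ in $G$ is the total weight of its edges.

\section{Main Analysis}

Fix a shortest path $P^\ast$ from $s$ to $g$ in $G$.
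Our result is the following.

\begin{thm}\label{thm:main}
In a square tessellation with non-negative weights, let $s$ and $g$ be the centers of two distinct squares.
Then every path $\pi$ from $s$ to $g$ in $\mathcal{S}$ satisfies
\[
C(P^\ast)\leq\sqrt{2}\,C(\pi).
\]
\end{thm}

In particular, a shortest path $\pi^\ast$ in $\mathcal{S}$ satisfies $C(P^\ast)\leq(\sqrt{2}+1)\,C(\pi^\ast)$, which is Theorem~3.1 of Kakimura and Katsu~\cite{KK24}.
Their proof selects the squares in which $\pi^\ast$ travels at least some distance $a$, studies how the components formed by these squares touch, and routes a grid path through them.
It then compares the two paths square by square, in five cases, and optimizes $a$.
We compare only the total lengths, and for this the shape of $\pi$ is irrelevant.

We define a function $f\colon\mathcal{S}\to\mathbb{R}$ in three steps.
\begin{enumerate}
\item At a center $v$, let $f(v)$ be the distance from $s$ to $v$ in $G$.
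Thus $f(s)=0$ and $f(g)=C(P^\ast)$.
\item At a corner $c$ of a square, let
\begin{equation}\label{eq:corner}
f(c)=\min\left\{f(u)+\frac{\alpha_u}{\sqrt{2}}\;\middle|\; u\in V,\ c\in S_u\right\}.
\end{equation}
\item Cut every square into four triangles along its diagonals (Figure~\ref{fig:triangle}).
On each triangle, let $f$ be the affine function with the values already chosen at its three vertices.
\end{enumerate}
Two triangles can meet only in a common vertex or a common side, and there the two affine functions agree.
Hence $f$ is well defined and continuous.

\begin{figure}[t]
\centering
\begin{minipage}[t]{0.46\textwidth}
\centering
\begin{tikzpicture}[scale=1.7]
  \fill[gray!35] (0.5,0.5)--(1,1)--(1,0)--cycle;
  \draw[gray] (0,0)--(2,2) (0,2)--(2,0);
  \draw[gray] (1,0)--(2,1)--(1,2)--(0,1)--cycle;
  \draw[step=1,thick] (0,0) grid (2,2);
  \draw[very thick,blue] (1,1)--(0.5,0.5)--(1,0);
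  \draw (0.59,0.59)--(0.68,0.5)--(0.59,0.41);
  \foreach \x in {0.5,1.5} {\foreach \y in {0.5,1.5} {\fill (\x,\y) circle (0.035);}}
  \filldraw[fill=white] (1,1) circle (0.04);
  \filldraw[fill=white] (1,0) circle (0.04);
  \node at (0.3,0.5) {$v$};
  \node at (1.7,1.5) {$u$};
  \node at (1.09,1.27) {$c$};
  \node at (1.13,0.33) {$c'$};
\end{tikzpicture}
\caption{The slope of $f$ is at most $\alpha_v$ in absolute value along both legs of the shaded right triangle.}
\label{fig:triangle}
\end{minipage}\hfill
\begin{minipage}[t]{0.46\textwidth}
\centering
\begin{tikzpicture}[scale=1.7]
  \fill[gray!55] (1,0) rectangle (2,1);
  \fill[gray!55] (0,1) rectangle (1,2);
  \fill[gray!55] (2,1) rectangle (3,2);
  \fill[gray!20] (1,1) rectangle (2,2);
  \draw[step=1] (0,0) grid (3,2);
  \draw[red,line width=2.4pt] (0.5,0.5)--(1,1)--(2,1)--(2.5,0.5);
  \draw[thick] (0.5,0.5)--(1.5,1.5)--(2.5,0.5);
  \fill (0.5,0.5) circle (0.035) node[below] {$s$};
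  \fill (2.5,0.5) circle (0.035) node[below] {$g$};
  \fill (1.5,1.5) circle (0.035) node[above] {$P^\ast$};
  \node[red,below] at (1.5,1) {$\pi$};
\end{tikzpicture}
\caption{The instance of Remark~\ref{rem:tight}, in which $C(P^\ast)=\sqrt{2}$ and $C(\pi)=1$. Darker squares are heavier.}
\label{fig:tight}
\end{minipage}
\end{figure}

\begin{lem}\label{lem:lipschitz}
For every $v\in V$ and all $p,q\in S_v$, we have $|f(p)-f(q)|\leq\sqrt{2}\,\alpha_v\|p-q\|$.
\end{lem}
\begin{proof}
Let $c$ be a corner of $S_v$, and let $u$ attain the minimum in~\eqref{eq:corner}.
Either $u=v$, or $u$ and $v$ are joined by an edge of weight at most $(\alpha_u+\alpha_v)/\sqrt{2}$.
Since $f$ is the distance from $s$ on $V$, it follows that
\[
f(v)\leq f(u)+\frac{\alpha_u+\alpha_v}{\sqrt{2}}=f(c)+\frac{\alpha_v}{\sqrt{2}}.
\]
Also $f(c)\leq f(v)+\alpha_v/\sqrt{2}$, because $v$ is a candidate in~\eqref{eq:corner}.
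Hence
\begin{equation}\label{eq:leg}
|f(c)-f(v)|\leq\frac{\alpha_v}{\sqrt{2}}=\alpha_v\|c-v\|.
\end{equation}

Now consider one of the four triangles $vcc'$ of $S_v$.
By~\eqref{eq:leg}, the gradient of $f$ on this triangle has a component of absolute value at most $\alpha_v$ along each of the legs $vc$ and $vc'$.
The legs are perpendicular, so the gradient has norm at most $\sqrt{2}\,\alpha_v$.
The segment $pq$ is covered by the four triangles and $f$ is continuous, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Subdivide $\pi$ at points $s=p_0,p_1,\dots,p_k=g$ so that each piece $p_{i-1}p_i$ is a segment contained in, and charged to, one square $S_{v_i}$.
Lemma~\ref{lem:lipschitz} gives
\[
C(P^\ast)=f(g)-f(s)=\sum_{i=1}^{k}\bigl(f(p_i)-f(p_{i-1})\bigr)
\leq\sqrt{2}\sum_{i=1}^{k}\alpha_{v_i}\|p_i-p_{i-1}\|=\sqrt{2}\,C(\pi).\qedhere
\]
\end{proof}

\begin{rem}[Tightness]\label{rem:tight}
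The lower bound $\sqrt{2}$ is stated in~\cite{KK24}; we include an instance for completeness.
Take two rows of three squares, with weights $0,2,0$ in the bottom row and $2,1,2$ in the top row.
Let $s$ and $g$ be the centers of the squares of weight $0$ (Figure~\ref{fig:tight}).
The bottom side of the square of weight $1$ connects these two squares, which gives a path $\pi$ with $C(\pi)=1$.
A path from $s$ to $g$ in $G$ that visits a square of weight $2$ has length at least $2$.
The only other one consists of two diagonal edges and has length $\sqrt{2}$.
Hence $C(P^\ast)=\sqrt{2}\,C(\pi)$.
If common sides are charged differently, bending $\pi$ slightly into the square of weight $1$ gives ratios arbitrarily close to $\sqrt{2}$.
\end{rem}

\begin{rem}[Curved paths]\label{rem:curves}
Theorem~\ref{thm:main} also holds for a rectifiable curve $\pi\colon[0,L]\to\mathcal{S}$, which we parametrize by arc length.
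The function $h=f\circ\pi$ is Lipschitz, so $C(P^\ast)=\int_0^L h'(t)\,dt$.
For each $v$, the set $\pi^{-1}(S_v)$ has at most countably many isolated points.
At its other points, Lemma~\ref{lem:lipschitz} gives $|h'(t)|\leq\sqrt{2}\,\alpha_v$ whenever $h'(t)$ exists.
Thus $|h'(t)|\leq\sqrt{2}\min\{\alpha_v\mid\pi(t)\in S_v\}$ for almost all $t$, and the right-hand side integrates to $\sqrt{2}\,C(\pi)$.
\end{rem}

\end{document}
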